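\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\epx}{\varepsilon_{\mathrm{approx}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\States}{\mathcal{S}}
\newcommand{\Core}{\mathcal{S}_*}
\newcommand{\Backup}{\mathrm{Backup}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Tight Horizon Dependence for Planning with\\
Weak Linear Features and Core States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planning with a simulator in discounted Markov decision processes
whose optimal value function is linear in given features up to an error
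$\epx$, and in which the features of $m$ known ``core'' states contain all
other features in their convex hull. With $A$ actions and effective horizon
$H$, Shariff and Szepesv\'ari obtained value loss $32H^2\epx+\eps$ from
$\tilde O(m^2AH^6/\eps^2)$ queries. We obtain value loss $4H^2\epx+\eps$
from $\tilde O(mAH^5/\eps^2)$ queries. Once $m$, $A$ and $H$ exceed
polylogarithmic thresholds, this query count is optimal up to logarithmic
factors, even if $\epx=0$. We also determine the cost of reducing the factor
$H^2$: a planner that looks $k$ steps ahead reduces it to $O(H^2/k^2)$, and
with $A\ge2k$ actions no planner using at most $A^k/8$ queries does better
by more than a constant.
\end{abstract}

\section{Introduction}

A planner for a large Markov decision process (MDP) cannot afford to visit
every state. If it has a simulator and only needs an action for the current
state, its cost can be made independent of the number of states, but it is
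then exponential in the effective horizon $H$~\cite{KMN02}. Linear function
approximation is a common way to seek a polynomial cost. The least one might
ask of the features is that they represent the optimal value function up to
a uniform error $\epx$. Such features are called \emph{weak}, and by
themselves they do not make planning tractable~\cite{WSG22}.

Shariff and Szepesv\'ari~\cite{SS20} showed that weak features do suffice
when the planner knows $m$ \emph{core states} whose features contain all the
others in their convex hull. By their main theorem, the CoreStoMP algorithm
attains
\begin{equation}\label{eq:old}
  \text{value loss }\ 32H^2\epx+\eps
  \qquad\text{with}\qquad
  O\big(m^2AH^6\eps^{-2}\log(2mA)\big)\ \text{ queries per action},
\end{equation}
where $A$ is the number of actions. To our knowledge, no better guarantee
has been given under these assumptions. Stronger assumptions lead to much
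better ones. When the transitions are linear in the features, the query
complexity grows as $H^3$~\cite{YW19,CY20,WYF21}. When the action values of
all policies are nearly linear, the approximation error is inflated by a
factor only linear in $H$~\cite{WGKS22}. We ask how much of either gap is
inherent to weak features.

\paragraph*{Our Contributions}
We improve both parts of~\eqref{eq:old} under the same assumptions, and we
prove lower bounds that match the improvements.

First, we reduce the number of queries to $O(mAH^5\eps^{-2}\log(2mAH))$,
saving a factor $mH$ up to a logarithm, and we reduce the constant $32$ to
$4\gamma$ (Theorem~\ref{thm:plug}, Corollary~\ref{cor:plug}). The algorithm
is assembled from standard parts, and its analysis might appear to waste a
factor $H^2$. We show that it does not. Every planner needs
$\tilde\Omega(mAH^5/\eps^2)$ queries, even when $\epx=0$, provided that $m$,
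$A$ and $H$ are at least polylogarithmic in $mAH$
(Theorem~\ref{thm:querylb}).

Second, for any $k\le H$ we attain value loss $36(H/k)^2\epx+\eps$, at a
cost that is polynomial for each fixed $k$ (Theorem~\ref{thm:look}). We
prove a lower bound of order $(H/k)^2\epx$ for planners that use at most
$A^k/8$ queries (Theorem~\ref{thm:inflb}). Consequently, polynomial-time
planners can achieve any positive constant times $H^2$ as their inflation
factor, but no planner with polynomially many queries can achieve $o(H^2)$.

Both lower bounds rest on one construction, which is the main technical
contribution. It also shows that, without core states, discounted planning
with exact $d$-dimensional weak features takes
$2^{\Omega(\min\{\sqrt d,H,A\})}$ queries (Corollary~\ref{cor:nocore}).

\paragraph*{Paper Organization}
After the preliminaries below, Section~\ref{sec:problem} states the problem.
Sections~\ref{sec:plug} and~\ref{sec:look} present the two planners, and
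Section~\ref{sec:lower} presents the lower bounds. We review earlier work in
Section~\ref{sec:related} and list open questions in Section~\ref{sec:conc}.
All proofs are in Appendix~\ref{sec:proofs}.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Functions on finite sets
are treated as vectors, and $\norm{\cdot}$ is always the maximum norm.
Logarithms are natural unless a base is shown. The symbols $\tilde O$ and
$\tilde\Omega$ hide logarithmic factors. The appendix begins with an index
of notation.

\subsection{Background}

An MDP has a finite state set $\States$, actions $[A]$, next-state
distributions $P_{sa}$, mean rewards $r_{sa}\in[-1,1]$ and a discount factor
$\gamma\in[0,1)$. We put $H=1/(1-\gamma)$. A policy $\pi$ assigns an action
distribution $\pi(\cdot|s)$ to each state, and $v_\pi$ denotes its expected
discounted return. For $v:\States\to\R$, define
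\[
  (Qv)(s,a)=r_{sa}+\gamma P_{sa}v,\qquad
  (Tv)(s)=\max_a\,(Qv)(s,a),\qquad
  (T_\pi v)(s)=\sum_a\pi(a|s)(Qv)(s,a).
\]
Both $T$ and $T_\pi$ are $\gamma$-contractions that preserve the ball
$\norm v\le H$. Their fixed points are the optimal value function $v^*$ and
$v_\pi$, respectively. With $q^*=Qv^*$, the performance difference
identity~\cite{KL02} reads
\begin{equation}\label{eq:pdl}
  v^*(s)-v_\pi(s)
  =\E\Big[\sum_{t\ge0}\gamma^t\big(v^*(S_t)-q^*(S_t,A_t)\big)\Big],
\end{equation}
where $(S_t,A_t)_{t\ge0}$ follows $\pi$ from $S_0=s$. Every summand is
non-negative.

\subsection{Tabular Value Estimation}

We use the following result of Azar, Munos and
Kappen~\cite[Theorem~1 and its proof]{AMK13}.

\begin{proposition}\label{prop:amk}
There is an absolute constant $C_0$ with the following property. Consider an
MDP with $m$ states, $A$ actions and known rewards in $[0,1]$. Form the
empirical MDP from $n$ independent next states of each state-action pair. If
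$\alpha,\delta\in(0,1)$ and $n\ge C_0H^3\alpha^{-2}\log(2mA/\delta)$, then
with probability at least $1-\delta$ the optimal value functions of the two
MDPs differ by at most $\alpha$ at every state.
\end{proposition}

\section{Problem Definition}\label{sec:problem}

We use the online planning model of~\cite{SS20}. A planner receives a state
$s_0$, queries a simulator and returns an action. Different calls use
independent randomness, so the distributions of the returned actions form a
policy $\pi$. The \emph{value loss} of the planner is $\norm{v^*-v_\pi}$. It
\emph{uses $N$ queries} if no call makes more than $N$. The quality of a
feature map $\varphi:\States\to\R^d$ is measured by
\[
  \epx=\inf_{\theta\in\R^d}\max_{s\in\States}
  \big|v^*(s)-\varphi(s)^\top\theta\big|.
\]

\noindent\textbf{Assumptions.} An \emph{instance} consists of an MDP, a
feature map and a core set, subject to the following conditions.
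\begin{enumerate}
\item \emph{Features:} The planner can evaluate $\varphi$, and the constant
  function $1$ is a linear combination of the features.
\item \emph{Core States:} The planner knows a set
  $\Core=\{s_1,\dots,s_m\}\subseteq\States$ such that every $\varphi(s)$ is a
  non-negative combination of $\varphi(s_1),\dots,\varphi(s_m)$.
\item \emph{Simulator:} A query $(s,a)$ returns a fresh pair $(\hat r,s')$
  with $s'\sim P_{sa}$, $\E\hat r=r_{sa}$ and $|\hat r|\le1$.
\end{enumerate}
Our planners need no knowledge of $\epx$. Our lower bounds hold even for
planners that see the whole feature map in advance and may query any state.

For a state $s$, let $z(s)\in\R^m$ be a solution of the linear feasibility
problem
\begin{equation}\label{eq:z}
  z\ge0,\qquad\sum_{j=1}^m z_j\varphi(s_j)=\varphi(s),
\end{equation}
chosen by a fixed deterministic solver. Assumption~2 guarantees a solution,
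and Assumption~1 forces its entries to sum to one. A vector $u\in\R^m$ of
values at the core states extends to all states by
$(Zu)(s)=\sum_jz_j(s)u_j$.

\section{CorePlug --- A Plug-In Planner on the Core States}\label{sec:plug}

Define the \emph{core MDP} on the states $\Core$ as follows. Its rewards are
those of the original MDP. To make a transition from $(s_i,a)$, draw
$s'\sim P_{s_ia}$ and then move to $s_j$ with probability $z_j(s')$. One
query therefore simulates one transition of the core MDP.
Algorithm~\ref{alg:plug} estimates the optimal values of this MDP and acts
greedily with respect to their interpolation.

\begin{algorithm}[ht]
\caption{CorePlug, with sample size $n$ and input state $s_0$}\label{alg:plug}
\begin{algorithmic}[1]
\State For each $(s,a)\in\Core\times[A]$, estimate $r_{sa}$ by averaging $n$
  sampled rewards.
\State For each $(s,a)\in\Core\times[A]$, draw $n$ fresh transitions of the
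  core MDP.
\State Let $\hat u\in[-H,H]^m$ be the optimal value function of the resulting
  empirical MDP.
\State For each $a$, let $\hat q(a)$ be the average of
  $\hat r+\gamma(Z\hat u)(s')$ over $n$ fresh queries at $(s_0,a)$.
\State \Return an action $\hat a$ that maximizes $\hat q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[CorePlug]\label{thm:plug}
There is an absolute constant $C$ such that the following holds under
Assumptions 1--3. Let $\alpha\in(0,1]$, $\delta\in(0,1)$ and
$n\ge CH^3\alpha^{-2}\log(2mA/\delta)$. Algorithm~\ref{alg:plug} uses
$(2m+1)An$ queries, and with probability at least $1-\delta$,
\[
  v^*(s_0)-q^*(s_0,\hat a)\le4\gamma H\epx+\alpha .
\]
\end{theorem}

For comparison, CoreStoMP bounds the expectation of the left-hand side by
$32H\epx+\alpha$ using $\tilde O(m^2AH^4/\alpha^2)$
queries~\cite[Theorem~3]{SS20}. Both algorithms query only $s_0$ and the
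core states. CorePlug does more work per query, because it
solves~\eqref{eq:z} at each sampled next state, whereas CoreStoMP takes
gradient steps.

\begin{corollary}\label{cor:plug}
Under Assumptions 1--3, for any $\eps\in(0,2H]$, CorePlug with a suitable
$n$ has value loss at most $4\gamma H^2\epx+\eps$. It uses
$O(mAH^5\eps^{-2}\log(2mAH))$ queries and $\mathrm{poly}(d,m,A,H,1/\eps)$
computation.
\end{corollary}

\section{CoreLook --- A Planner with Anchored Lookahead}\label{sec:look}

The factor $H^2$ in Corollary~\ref{cor:plug} has two sources. Interpolating
after every Bellman update leaves an error of order $H\epx$ in the values,
and a greedy policy can then lose that amount at every step. We save a factor
$k$ at each source.

For the first, we interpolate only after every $k$ updates. This yields a
function $w_0$ at distance $D=O(H\epx/k)$ from $v^*$. For the second,
ordinary $k$-step lookahead is of little use, since it improves the standard
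loss bound only by a factor of about $\gamma^k$. We use Halpern's
iteration~\cite{Hal67} instead:
\begin{equation}\label{eq:halpern}
  w_j=\beta_jw_0+(1-\beta_j)Tw_{j-1},\qquad\beta_j=\frac2{j+2}.
\end{equation}
Its Bellman residual decreases as $O(D/j)$~\cite{SaSh17,LR23}, and the
residual controls the loss of the greedy policy.

To compute these functions at a single state, we use sparse
sampling~\cite{KMN02}. An \emph{evaluator} is a randomized procedure $F$
that maps a state to a number in $[-H,H]$, using fresh randomness at each
call. Let $\Backup(F,s)\in\R^A$ be the vector whose $a$th entry is the
average of $\hat r+\gamma F(s')$ over $n$ fresh queries at $(s,a)$. Let
$\hat TF$ be the evaluator $s\mapsto\max_a\Backup(F,s)_a$.

\begin{algorithm}[ht]
\caption{CoreLook, with parameters $k,n,I$ and input state $s_0$}
\label{alg:look}
\begin{algorithmic}[1]
\State Set $u^0=0\in\R^m$.
\State For $i=1,\dots,I$, compute $u^i_j=(\hat T^kZu^{i-1})(s_j)$ for all
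  $j\in[m]$.
\State Define evaluators $F_0=Zu^I$ and
  $F_j=\beta_jF_0+(1-\beta_j)\hat TF_{j-1}$ for $1\le j<k$.
\State \Return an action that maximizes $\Backup(F_{k-1},s_0)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[CoreLook]\label{thm:look}
Under Assumptions 1--3, let $1\le k\le H$ be an integer, let
$\eps\in(0,2H]$, and set
\[
  n=\big\lceil288H^6\eps^{-2}\log(2mA)\big\rceil,\qquad
  I=\big\lceil H\log(4H^2/\eps)\big\rceil .
\]
Algorithm~\ref{alg:look} uses at most $2(mI+1)(An)^k$ queries, and its value
loss is at most
\[
  36\,\frac{H^2}{k^2}\,\epx+\eps .
\]
\end{theorem}

The computation is polynomial in $d$ and the number of queries. The planner
keeps no memory between calls, so the guarantee is for a stationary policy.

\section{Lower Bounds --- Amplifying an Error in the Core Values}
\label{sec:lower}

In a tabular MDP, $\tilde O(mAH^3/\eps^2)$ queries suffice to find a
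near-optimal policy. One might hope for the same rate with exact weak
features. The next theorem rules this out.

\begin{theorem}[Query lower bound]\label{thm:querylb}
There is an absolute constant $c>0$ with the following property. Let $p\ge2$
and $k\ge1$ be integers, and suppose that
\[
  p^k\ge mAH^3,\quad A\ge\max\{p,2k\},\quad m\ge500pk^3,\quad H\ge96k,\quad
  0<\eps\le\frac H{2000k}.
\]
A planner that has value loss at most $\eps$ on all instances with these
values of $m$, $A$ and $H$, with $d=m$ and with $\epx=0$ must use at least
$c\,mAH^5/(k^4\eps^2)$ queries.
\end{theorem}

With $p=2$ and $k=\lceil\log_2(mAH^3)\rceil$, this matches
Corollary~\ref{cor:plug} in all four parameters up to powers of $\log(mAH)$.
If $m$ and $A$ lie between fixed positive powers of $H$ and $H$ is large, one
can instead take $k$ constant and $p=\lceil(mAH^3)^{1/k}\rceil$. The two
bounds then differ by a single logarithm.

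\begin{theorem}[Inflation lower bound]\label{thm:inflb}
Let $k\ge1$ be an integer, and let $A\ge2k$, $H\ge96k$ and $0<\eta\le k/H$.
There is a family of instances with $d=m\le154Ak^2$ and $\epx\le\eta$ such
that every planner using at most $A^k/8$ queries has value loss at least
\[
  \frac1{6144}\,\frac{H^2}{k^2}\,\eta
\]
on one of them.
\end{theorem}

Each hard instance has two components. The first contains the core states,
and it hides a secret in values of size $\Delta$. The second, which we call
the \emph{amplifier}, asks about the secret once every $O(k)$ steps on
average and charges about $\Delta$ for a wrong answer. A planner that has not
learned the secret therefore loses about $\Delta H/k$.

The difficulty is that the optimal values in the amplifier must be linear in
few features and must depend on the secret, while queries to the amplifier
must reveal almost nothing about it. We take the secret to be a vector
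$\sigma$ over $\Z_p$, the integers modulo $p$, and use the identity
\begin{equation}\label{eq:triangle}
  1+\mathbf1\{\sigma_i-\sigma_j=c\}
  =\max_{c'\in\Z_p}\Big(\mathbf1\{\sigma_i-\sigma_l=c'\}
   +\mathbf1\{\sigma_l-\sigma_j=c-c'\}\Big).
\end{equation}
By choosing $c'$ for $16k$ different indices $l$, a policy turns one
indicator of weight $1$ into $32k$ indicators of weight $1/(16k)$ without
changing the optimal value. It then discards indicators one at a time,
choosing among $2k$ candidates. This too preserves the value, except in the
rare event that all the candidates equal one. The last $2k$ indicators have
total weight $1/8$. They have the same form as the original one, so the
process can be repeated without new features until the weight is negligible.

Say that a planner has \emph{inflation} $c(H)$ if, given any
$\eps\in(0,1]$, its value loss is at most $c(H)\epx+\eps$.
Theorems~\ref{thm:look} and~\ref{thm:inflb} identify the achievable
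inflations.

\begin{corollary}\label{cor:tradeoff}
Consider instances satisfying Assumptions 1--3.
\begin{enumerate}
\item[(i)] For each $c_0>0$, some polynomial-time planner has inflation
  $c_0H^2$ for all large $H$. Every planner that uses
  $\mathrm{poly}(d,m,A,H,1/\eps)$ queries has
  $\liminf_{H\to\infty}c(H)/H^2>0$.
\item[(ii)] Fix $a\in(0,1)$. On instances with $d,m,A\le H^4$, the number of
  queries necessary and sufficient for value loss $H^{2-2a}\epx+1$ is
  $H^{\Theta(H^a)}$ as $H\to\infty$.
\end{enumerate}
\end{corollary}

For example, inflation linear in $H$ costs $H^{\Theta(\sqrt H)}$ queries.
Finally, the amplifier on its own is a hard instance for planning without
core states.

\begin{corollary}\label{cor:nocore}
Let $p\ge2$ and $k\ge1$ be integers, and let $A\ge\max\{p,2k\}$, $H\ge96k$
and $d\ge154pk^2$. Under Assumptions 1 and 3 alone, every planner using at
most $p^k/8$ queries has value loss at least $H/(1536k)\ge1/16$ on some MDP
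with $\epx=0$.
\end{corollary}

\section{Related Work}\label{sec:related}

Online planning with a simulator, and the sparse sampling method that
CoreLook uses, are due to Kearns, Mansour and Ng~\cite{KMN02}.
Du et al.~\cite{DKWY20} raised the question of which kinds of features
make planning efficient.

\paragraph*{Planning with Core States}
The closest work is that of Shariff and Szepesv\'ari~\cite{SS20}, whose model
we adopt. They solve a relaxed linear program by stochastic mirror-prox, and
mention a plug-in estimate of that program as an alternative. Convex
interpolation, the MDP it induces and its approximation bound go back to
Gordon~\cite{Gor95} and to Tsitsiklis and Van Roy~\cite{TVR96}.
Zanette et al.~\cite{ZLKB19} proved polynomial sample bounds for such
interpolation in finite-horizon problems with action-value features.
Theorem~\ref{thm:plug} combines this approach with~\cite{AMK13}.

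With linear transitions and $K$ anchor state-action pairs, the optimal rate
is $\tilde O(KH^3/\eps^2)$~\cite{YW19,CY20,WYF21}.
Theorem~\ref{thm:querylb} shows that weak features cost an additional factor
$H^2$. Neu and Okolo~\cite{NO23} use core pairs to compute a compactly
represented policy, assuming approximate realizability and Bellman closedness
for all policies. TensorPlan~\cite{WAJ21} needs no core states, but its query
bound is exponential in $A$.

\paragraph*{Lookahead and Error Inflation}
It is well known that approximating only after several Bellman updates
reduces the error in the values; see~\cite{EGM20}, and
recently~\cite{Bel26} for Lipschitz MDPs. The residual bound
for~\eqref{eq:halpern} is due to Sabach and Shtern~\cite{SaSh17}, and Lee and
Ryu~\cite{LR23} developed anchoring for value iteration. CoreLook uses both
ideas, and their savings multiply. Scherrer and Lesner~\cite{SL12} showed
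that the factor $H^2$ is tight for approximate value iteration, and reduced
it by using non-stationary policies. Weisz et al.~\cite{WGKS22} obtained
inflation $\tilde O(\sqrt dH)$ with stationary policies when the action
values of all policies are nearly linear. Theorem~\ref{thm:inflb} applies to
every planner in our model, and it excludes a comparable result for weak
features.

\paragraph*{Lower Bounds for Weak Features}
Weisz, Amortila and Szepesv\'ari~\cite{WAS21} introduced the idea of hiding
linear optimal values by shrinking them geometrically and placing informative
rewards at rarely found locations. Their construction has exponentially many
actions. Wang, Wang and Kakade~\cite{WWK21} adapted it using random
termination. Weisz, Szepesv\'ari and Gy\"orgy~\cite{WSG22} used rounds of
small choices to obtain a bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with
few actions. That result is for a fixed horizon, and the authors note that it
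does not immediately extend to discounting.

The amplifier follows the general plan of these papers. The mechanism based
on~\eqref{eq:triangle}, and its use to amplify uncertainty about core states,
are new as far as we know. Corollary~\ref{cor:nocore} covers discounting and
has larger exponents than~\cite{WSG22}, but unlike that result it uses
stochastic transitions and a parameter of Euclidean norm up to $\sqrt d$. The
other components of our hard instances are adapted from standard
ones~\cite{AMK13,KMN02}.

\section{Conclusions}\label{sec:conc}

With weak features and core states, the query complexity of online planning
is $mAH^5/\eps^2$ up to logarithmic factors, in the range of
Theorem~\ref{thm:querylb}. Polynomially many queries suffice to make the
inflation an arbitrarily small multiple of $H^2$, but they cannot lower the
exponent. Shariff and Szepesv\'ari asked whether adaptive constraint
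generation could reduce the dependence on the horizon. In the worst case, our
lower bounds limit what that technique, or any other, can gain.

Some questions remain open. Our lower bounds need a growing number of
actions, so we do not know the optimal rates for constant $A$. They also have
$d=m$, and a better dependence on $m$ may be possible when $d$ is much
smaller. It would also be useful to attain the optimal query count without
solving a linear program for each sample.

\clearpage
\appendix
\begin{center}\LARGE\bfseries Appendix\end{center}

\section*{Index of Notation}

\begin{tabular}{ll}
$m,A,d,H$ & numbers of core states, actions and features; effective horizon.\\
$Q,T,T_\pi$ & Bellman operators.\\
$z(s),Z,\Pi$ & interpolation weights, interpolation map, and
  $\Pi v=Z(v|_{\Core})$.\\
$v_k,w_j$ & fixed point of $\Pi T^k$; the iterates~\eqref{eq:halpern}.\\
$\sigma,\psi,\Psi$ & the secret, a test of the secret, and the set of tests.\\
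$G_\sigma,G_0,o$ & the amplifier, its reference version, and its hub state.\\
$\Delta,\kappa$ & size of the hidden values; average information per query.
\end{tabular}

\section{Proofs}\label{sec:proofs}

\subsection{Approximation Error of Interpolation}

For $v:\States\to\R$, let $\Pi v=Z(v|_{\Core})$ be the interpolation of its
core values. The following argument is classical~\cite{Gor95,TVR96}.

\begin{lemma}\label{lem:interp}
For each $k\ge1$, the operator $\Pi T^k$ has a unique fixed point $v_k$. It
satisfies $\norm{v_k}\le H$ and $\norm{v_k-v^*}\le2\epx/(1-\gamma^k)$.
\end{lemma}

\begin{proof}
Each $z(s)$ is a probability vector, so $\Pi$ is non-expansive. Hence
$\Pi T^k$ is a $\gamma^k$-contraction that preserves the ball of radius $H$.
This gives the fixed point and the first bound. By~\eqref{eq:z}, $\Pi$ fixes
every function $f=\varphi(\cdot)^\top\theta$, so
$\norm{\Pi v^*-v^*}\le2\norm{v^*-f}$. Taking the infimum over $\theta$ gives
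$\norm{\Pi v^*-v^*}\le2\epx$. Therefore
\[
  \norm{v_k-v^*}\le\norm{\Pi T^kv_k-\Pi T^kv^*}+\norm{\Pi v^*-v^*}
  \le\gamma^k\norm{v_k-v^*}+2\epx.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plug} --- Error Bounds for CorePlug}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
The query count is immediate. Let $u$ be the optimal value function of the
core MDP. Its Bellman equation is $u=(TZu)|_{\Core}$. Applying $Z$ shows that
$Zu=v_1$, so Lemma~\ref{lem:interp} gives $\norm{Zu-v^*}\le2H\epx$.

Let $\tilde u$ be the optimal value function of the core MDP with the true
transitions and the estimated rewards. If $C$ is large enough, each of the
following events has probability at least $1-\delta/3$, conditionally on the
earlier samples.
\begin{enumerate}
\item[(a)] All reward estimates have error at most $\alpha/(8H)$. This follows
  from Hoeffding's inequality and a union bound. It implies
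  $\norm{\tilde u-u}\le\alpha/8$.
\item[(b)] $\norm{\hat u-\tilde u}\le\alpha/8$. This is
  Proposition~\ref{prop:amk} with accuracy $\alpha/16$, applied after mapping
  the estimated rewards into $[0,1]$ by $x\mapsto(1+x)/2$.
\item[(c)] $|\hat q(a)-(QZ\hat u)(s_0,a)|\le\alpha/4$ for all $a$. This follows
  from Hoeffding's inequality and a union bound, since the averaged terms lie
  in $[-H,H]$.
\end{enumerate}
When all three events hold, every action satisfies
\[
  |\hat q(a)-q^*(s_0,a)|\le\alpha/4+\gamma\norm{Z\hat u-v^*}
  \le\alpha/2+2\gamma H\epx.
\]
A maximizer of $\hat q$ is suboptimal by at most twice this amount.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plug}]
Set $\alpha=\eps/(3H)<1$, $\lambda=\log(4mAH)\ge1$ and
$n=\lceil CH^3\lambda/\alpha^2\rceil$. This gives the stated number of
queries. The computation consists of solving~\eqref{eq:z} at most once per
query and solving one MDP with $m$ states.

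Fix $s_0$, and let $X=(v^*(s_0)-q^*(s_0,\hat a)-4\gamma H\epx)_+$, so that
$X\le2H$. For $x\in[\alpha,1]$, apply Theorem~\ref{thm:plug} with accuracy
$x$ and $\delta=2mA\,e^{-\lambda x^2/\alpha^2}$. Using $e^{-(y-1)}\le1/y$,
we get
\[
  \Pr(X>x)\le\frac1{2H}e^{-\lambda(x^2/\alpha^2-1)}\le\frac{\alpha^2}{2Hx^2}.
\]
Integrating the tail gives
\[
  \E X\le\alpha+\int_\alpha^1\frac{\alpha^2}{2x^2}\,dx+2H\Pr(X>1)
  \le\alpha+\frac\alpha2+\alpha^2\le\frac\eps H .
\]
This holds for every $s_0$, so~\eqref{eq:pdl} gives the claimed value loss.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:look} --- Error Bounds for CoreLook}

We first bound the residual of the exact iteration and then the sampling
error. The first lemma is the bound of Sabach and Shtern~\cite{SaSh17}. We
include a proof to fix the constant.

\begin{lemma}\label{lem:halpern}
Let $D=\norm{w_0-v^*}$. The iterates~\eqref{eq:halpern} satisfy
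$\norm{w_j-v^*}\le D$ and $\norm{Tw_j-w_j}\le8D/(j+3)$ for all $j\ge0$.
\end{lemma}

\begin{proof}
The first bound follows by induction, because $T$ is non-expansive and fixes
$v^*$. It implies $\norm{Tw_j-w_0}\le2D$. Put $d_j=\norm{w_{j+1}-w_j}$, so
that $d_0\le2D/3$. For $j\ge1$,
\[
  w_{j+1}-w_j=(1-\beta_{j+1})(Tw_j-Tw_{j-1})
  +(\beta_j-\beta_{j+1})(Tw_{j-1}-w_0).
\]
Taking norms gives $(j+2)(j+3)d_j\le(j+1)(j+2)d_{j-1}+4D$. By induction,
$(j+2)(j+3)d_j\le4D(j+1)$, and so $d_j\le4D/(j+3)$. Finally,
$\norm{Tw_j-w_{j+1}}=\beta_{j+1}\norm{Tw_j-w_0}\le4D/(j+3)$. Adding the last
two bounds proves the lemma.
\end{proof}

For an evaluator $F$ and a function $f$, define
$\mathrm{bias}(F,f)=\max_s|\E F(s)-f(s)|$. Let $\xi=H\sqrt{2\log(2mA)/n}$.

\begin{lemma}\label{lem:backup}
For any set $X$ of at most $m$ states,
\[
  \E\max_{s\in X,\,a\in[A]}\big|\Backup(F,s)_a-(Qf)(s,a)\big|
  \le\mathrm{bias}(F,f)+\xi .
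\]
In particular, $\mathrm{bias}(\hat TF,Tf)\le\mathrm{bias}(F,f)+\xi$.
\end{lemma}

\begin{proof}
Each entry $\Backup(F,s)_a$ is an average of $n$ independent variables in
$[-H,H]$, and its mean is within $\mathrm{bias}(F,f)$ of $(Qf)(s,a)$. By
Hoeffding's lemma, its deviation from its mean is sub-Gaussian with variance
proxy $H^2/n$. The largest absolute value among at most $mA$ such deviations
has expectation at most $\xi$. For the last claim, take $X=\{s\}$ and use
$|\max_ax_a-\max_ay_a|\le\max_a|x_a-y_a|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:look}]
The algorithm performs $mI+1$ recursions of depth $k$. Each of them makes
$\sum_{j=1}^k(An)^j\le2(An)^k$ queries, which gives the query bound. Since
$k\le H$, and by the choice of $n$ and $I$,
\begin{equation}\label{eq:params}
  1-\gamma^k\ge1-e^{-k/H}\ge\frac k{2H},\qquad
  \xi\le\frac\eps{12H^2},\qquad\gamma^I\le\frac\eps{4H^2}.
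\end{equation}

Condition on $u^{i-1}$. Applying the last claim of Lemma~\ref{lem:backup}
$k-1$ times, and then its first claim with $X=\Core$, gives
$\E\norm{Zu^i-\Pi T^kZu^{i-1}}\le k\xi$. Hence, unconditionally,
$\E\norm{Zu^i-v_k}\le\gamma^k\,\E\norm{Zu^{i-1}-v_k}+k\xi$. It follows that
\begin{equation}\label{eq:phase1}
  \E\norm{Zu^I-v_k}\le\gamma^{kI}H+\frac{k\xi}{1-\gamma^k}
  \le\gamma^IH+2H\xi .
\end{equation}

Let $w_j$ be the exact iterates~\eqref{eq:halpern} started at $w_0=v_k$, and
put $w=w_{k-1}$. These functions are deterministic, so they are the same in
every call of the planner. Conditionally on $u^I$, Lemma~\ref{lem:backup} and
induction on $j$ give $\mathrm{bias}(F_j,w_j)\le\norm{Zu^I-v_k}+j\xi$. One more
application of that lemma, together with~\eqref{eq:params}
and~\eqref{eq:phase1}, gives
\[
  \E\max_a\big|\Backup(F_{k-1},s_0)_a-(Qw)(s_0,a)\big|
  \le\gamma^IH+2H\xi+k\xi\le\frac\eps{2H}.
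\]
The planner returns a maximizer of these estimates. Its policy $\pi$ therefore
satisfies $T_\pi w\ge Tw-\eps/H$ at every state.

Let $P_\pi$ be the transition matrix of $\pi$, and let $D=\norm{v_k-v^*}$.
Since $w-v_\pi=\sum_{t\ge0}(\gamma P_\pi)^t(w-T_\pi w)$,
Lemma~\ref{lem:halpern} shows that, at every state,
\[
  v^*-v_\pi\le\norm{v^*-w}+H\norm{Tw-w}+\eps
  \le D+\frac{8HD}{k+2}+\eps\le\frac{9HD}k+\eps .
\]
Lemma~\ref{lem:interp} and~\eqref{eq:params} give $D\le4H\epx/k$, which
completes the proof.
\end{proof}

\subsection{The Amplifier}

Throughout this subsection, fix integers $p\ge2$ and $k\ge1$, and suppose that
\[
  A\ge\max\{p,2k\},\qquad H\ge96k,\qquad0<\Delta\le1 .
\]
Put $h=16k$ and $\tau=3h-2k=46k$. Bernoulli's inequality gives
\begin{equation}\label{eq:disc}
  \gamma^{\tau+1}\ge1-47k/H\ge1/2 .
\end{equation}

The \emph{secret} $\sigma$ is uniformly distributed on $\Z_p^{h+2}$. For
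distinct $i,j\in[h+2]$ and $c\in\Z_p$, the \emph{test} $[i,j,c]$ is the
function $\sigma\mapsto\mathbf1\{\sigma_i-\sigma_j=c\}$. We have
$[i,j,c]=[j,i,-c]$, and we take $i<j$ when a representation must be chosen.
The set $\Psi$ of all tests has size $p\binom{h+2}2\le153pk^2$.

To verify~\eqref{eq:triangle}, note that the choice $c'=\sigma_i-\sigma_l$
makes the first indicator on the right equal to one. Both indicators can be
made equal to one if and only if $\sigma_i-\sigma_j=c$.

Let $\mathrm{Rad}(x)$ be the distribution on $\{-1,1\}$ with mean $x$.
Bounding relative entropy by the $\chi^2$ divergence gives
\begin{equation}\label{eq:kl}
  \KL\big(\mathrm{Rad}(x)\,\|\,\mathrm{Rad}(y)\big)
  \le\frac{(x-y)^2}{1-y^2}\le2(x-y)^2\qquad\text{for }|y|\le1/2 .
\end{equation}
For two MDPs $M$ and $M'$ with the same states and actions, we write
$\KL_{sa}(M\|M')$ for the relative entropy between their simulators'
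responses to the query $(s,a)$.

\begin{lemma}[Amplifier]\label{lem:amp}
Label the actions by elements of $\Z_p$ so that every label is used. There are
MDPs $G_\sigma$, one for each secret, and a reference MDP $G_0$, all on the
same finite state set containing a state $o$, with the following properties.
\begin{enumerate}
\item[(a)] For each state $x$ there are weights $\lambda_x(\psi)\ge0$, not
  depending on $\sigma$, such that $\sum_{\psi\in\Psi}\lambda_x(\psi)\le1$
  and the optimal value of $x$ in $G_\sigma$ is
  $\Delta\sum_{\psi\in\Psi}\lambda_x(\psi)\,\psi(\sigma)$.
\item[(b)] For all $x$ and $a$,
  $\E_\sigma\KL_{xa}(G_0\|G_\sigma)\le\Delta^2p^{-k}$.
\item[(c)] If a policy $\pi$ chooses at $o$ a label other than
  $\sigma_1-\sigma_2$ with probability $\nu$, then in $G_\sigma$ we have
  $v^*(o)-v_\pi(o)\ge\nu\Delta H/(384k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{States and transitions.}
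We call $o$ the \emph{hub}. The other states are the tuples
$x=(\rho,t,\psi,B)$ that are reachable from $o$ under the rules below. Here
$\rho\in\{0,\dots,pk\}$ is the round, $t\in\{0,\dots,\tau\}$ is the time
within the round, $\psi$ is a test and $B$ is a list of tests. Define
\[
  W(x)=\tfrac14\Delta\,2^{-\rho}\gamma^{-t},\qquad
  \mu=\tfrac14\gamma^{-\tau-1}.
\]
By~\eqref{eq:disc}, $W(x)\le\Delta/2$ and $\mu\le1/2$. The transitions and the
\emph{base rewards} $r^0$ do not depend on $\sigma$.
\begin{itemize}
\item \emph{Hub.} An action with label $c$ leads to $(0,0,[1,2,c],\emptyset)$.
  The base reward is $-\gamma\Delta/4$.
\item \emph{Splitting}, for $0\le t<h$. Write $\psi=[i,j,c]$, and let $l$ be
  the $(t+1)$th smallest element of $[h+2]\setminus\{i,j\}$. An action with
  label $c'$ appends $[i,l,c']$ and $[l,j,c-c']$ to $B$ and increments $t$.
  The base reward is $-W(x)/h$.
\item \emph{Discarding}, for $h\le t<\tau$. The list has $3h-t>2k$ entries.
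  Action $a$ deletes entry number $\min\{a,2k\}$ and increments $t$. The base
  reward is $0$.
\item \emph{End of a round}, for $t=\tau$. The list has $2k$ entries, the
  action is ignored and the base reward is $0$. If $\rho<pk$, then with
  probability $\mu$ the next state is $(\rho+1,0,\psi',\emptyset)$, where
  $\psi'$ is a uniformly random entry of $B$, and otherwise it is $o$. If
  $\rho=pk$, the next state is $o$.
\end{itemize}

\emph{Rewards and optimal values.}
Define $f_\sigma(o)=0$ and, for $x=(\rho,t,\psi,B)$,
\begin{equation}\label{eq:f}
  f_\sigma(x)=W(x)\Big((1-t/h)_+\,\psi(\sigma)
  +\frac1h\sum_{\psi'\in B}\psi'(\sigma)\Big).
\end{equation}
At every state, including the hub, define the \emph{bonus}
\[
  b_\sigma(x)=f_\sigma(x)-\max_a\big(r^0_{xa}+\gamma P_{xa}f_\sigma\big).
\]
The reward at $(x,a)$ has distribution $\mathrm{Rad}(r^0_{xa}+b_\sigma(x))$ in
$G_\sigma$ and $\mathrm{Rad}(r^0_{xa})$ in $G_0$, independently of the next
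state. We show below that $0\le b_\sigma\le\Delta/16$. Since
$-1/4\le r^0\le0$, all these means lie in $[-1/4,1/4]$.

By the definition of the bonus, $f_\sigma$ solves the Bellman optimality
equation of $G_\sigma$, so it is the optimal value function. The coefficients
inside the parentheses in~\eqref{eq:f} are non-negative. They sum to $1+t/h$
when $t\le h$ and to $3-t/h$ when $t\ge h$, so their sum is at most $2$. Since
$W(x)\le\Delta/2$, this proves~(a).

\emph{The bonus.}
We compute $b_\sigma$ at each kind of state. For a transition from $x$ to $x'$
within a round, we use $\gamma W(x')=W(x)$.

At the hub, an action with label $c$ has
\begin{equation}\label{eq:hub}
  r^0_{oa}+\gamma P_{oa}f_\sigma
  =\tfrac14\gamma\Delta\big([1,2,c](\sigma)-1\big).
\end{equation}
The maximum over $c$ is zero, so $b_\sigma(o)=0$.

At a splitting state, an action with label $c'$ has
\[
  r^0_{xa}+\gamma P_{xa}f_\sigma
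  =f_\sigma(x)+\frac{W(x)}h\Big([i,l,c'](\sigma)+[l,j,c-c'](\sigma)
  -1-[i,j,c](\sigma)\Big).
\]
By~\eqref{eq:triangle}, $b_\sigma(x)=0$.

At the end of a round, let $\bar\psi\in[0,1]$ be the average of
$\psi'(\sigma)$ over $\psi'\in B$. Since $2k/h=1/8$, we have
$f_\sigma(x)=W(x)\bar\psi/8$. If $\rho<pk$, then
\[
  \gamma P_{xa}f_\sigma=\gamma\mu\cdot\tfrac14\Delta\,2^{-\rho-1}\bar\psi
  =W(x)\bar\psi/8,
\]
so $b_\sigma(x)=0$. If $\rho=pk$, then
$0\le b_\sigma(x)=f_\sigma(x)\le2^{-pk}\Delta/16\le p^{-k}\Delta/16$.

At a discarding state, let $\psi_1,\dots,\psi_{2k}$ be the first $2k$ entries
of $B$. Deleting $\psi_a$ gives
$\gamma P_{xa}f_\sigma=f_\sigma(x)-W(x)\psi_a(\sigma)/h$. Thus
\[
  b_\sigma(x)=\frac{W(x)}h\min_{a\le2k}\psi_a(\sigma)\in[0,\Delta/16].
\]
Let $\psi=[i,j,c]$ be the test of the current round. Each entry of $B$
compares $\sigma_i$ or $\sigma_j$ with some $\sigma_l$, where
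$l\notin\{i,j\}$, and each such $l$ occurs in at most two entries. We can
therefore choose $k$ of $\psi_1,\dots,\psi_{2k}$ with distinct indices $l$.
Given $\sigma_i$ and $\sigma_j$, these $k$ tests are independent, and each
equals one with probability $1/p$. Hence
$\Pr_\sigma(b_\sigma(x)\ne0)\le p^{-k}$.

In all cases, $0\le b_\sigma(x)\le\Delta/16$ and
$\E_\sigma[b_\sigma(x)^2]\le(\Delta/16)^2p^{-k}$. Together
with~\eqref{eq:kl}, this proves~(b).

\emph{Returns to the hub.}
Under $\pi$, the times between successive visits to $o$ are independent copies
of a random variable $R$. Leaving $o$ takes one step. Each round takes
$\tau+1$ steps and is followed by another round with probability at most
$1/2$. Hence $\E R\le1+2(\tau+1)\le95k$. Since $1-\gamma^R\le R/H$, a
trajectory started at $o$ satisfies
\[
  \E\sum_{t\ge0}\gamma^t\,\mathbf1\{S_t=o\}
  =\frac1{1-\E\gamma^R}\ge\frac H{\E R}\ge\frac H{95k}.
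\]
By~\eqref{eq:hub}, an action with a wrong label has
$v^*(o)-q^*(o,a)=\gamma\Delta/4$. Keeping only the visits to $o$
in~\eqref{eq:pdl}, and using $\gamma\ge95/96$, proves~(c).
\end{proof}

The next lemma turns a bound on the information per query into a lower bound
on the value loss.

\begin{lemma}\label{lem:info}
Let $\omega$ be a random index that includes the uniformly distributed secret
$\sigma$. Let $M_\omega$ be the disjoint union of $G_\sigma$ and another,
possibly empty, MDP. Suppose that the states, the features and the core set
(if any) do not depend on $\omega$. Suppose also that some fixed MDP $M_0$
satisfies $\E_\omega\KL_{sa}(M_0\|M_\omega)\le\kappa$ for all $(s,a)$. Then
every planner that uses $N\le1/(8\kappa)$ queries has value loss at least
$\Delta H/(1536k)$ on some $M_\omega$.
\end{lemma}

\begin{proof}
Call the planner at $o$. Let $\mathbb P_\omega$ and $\mathbb P_0$ be the joint
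laws of its queries, the responses and its output in $M_\omega$ and $M_0$,
respectively. In $M_0$, which need not be a valid instance, we stop the planner
after $N$ queries if necessary and let it return an arbitrary fixed action.
Let $N_{sa}$ be the number of queries at $(s,a)$. By the chain rule for
relative entropy,
\[
  \E_\omega\KL(\mathbb P_0\|\mathbb P_\omega)
  =\sum_{s,a}\E_{\mathbb P_0}[N_{sa}]\;\E_\omega\KL_{sa}(M_0\|M_\omega)
  \le N\kappa\le1/8 .
\]
By the inequalities of Pinsker and Jensen, the total variation distance
between $\mathbb P_0$ and $\mathbb P_\omega$ is at most $1/4$ on average over
$\omega$.

The law $\mathbb P_0$ does not depend on $\sigma$. Under it, the returned
label equals $\sigma_1-\sigma_2$ with average probability $1/p\le1/2$. Under
$\mathbb P_\omega$, this average probability is therefore at most $3/4$. So
for some $\omega$ the label is wrong with probability at least $1/4$, and
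Lemma~\ref{lem:amp}(c) applies.
\end{proof}

In the next two proofs, the second component contains a core state $s_\psi$
for each $\psi\in\Psi$, and an absorbing core state $s_\bot$ with reward zero.
The features of the core states are the standard basis vectors of $\R^m$. An
amplifier state $x$ receives the features
\begin{equation}\label{eq:attach}
  \varphi(x)=\sum_{\psi}\lambda_x(\psi)\,\varphi(s_\psi)
  +\Big(1-\sum_\psi\lambda_x(\psi)\Big)\varphi(s_\bot).
\end{equation}
Every feature vector will be a probability vector that does not depend on
$\omega$, so Assumptions 1 and 2 hold. By Lemma~\ref{lem:amp}(a), a parameter
$\theta$ represents $v^*$ exactly on the amplifier whenever
\begin{equation}\label{eq:theta}
  \varphi(s_\psi)^\top\theta=\Delta\psi(\sigma)\ \text{ for all }\psi\in\Psi,
  \qquad\varphi(s_\bot)^\top\theta=0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:querylb} --- The Query Lower Bound}

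\begin{proof}
Set
\[
  \Delta=\frac{2000k\eps}H\le1,\qquad
  L=\Big\lfloor\frac m{500pk^2}\Big\rfloor,\qquad
  \beta=\frac{(1+\gamma)\Delta}{\gamma^{k+1}H}.
\]
The hypotheses give $k\le L\le p^k$ and $pL\ge m/(1000k^2)$.
By~\eqref{eq:disc}, $\beta\le4\Delta/H\le1/2$.

\emph{Construction.}
Take the first $L$ leaves of the complete $p$-ary tree of depth $k$, together
with their ancestors. This tree has
$\sum_{j=0}^k\lceil L/p^j\rceil\le2L+k\le3L$ nodes. Make one copy of it for
each $\psi\in\Psi$, and call its root $s_\psi$. Add absorbing states $s_+$,
$s_-$ and $s_\bot$, with rewards $1$, $-1$ and $0$. This gives at most
$459pk^2L+3\le m$ states. Add absorbing states with reward zero until there are
exactly $m$, and declare all $m$ of them core states.

All rewards in the trees are zero. At an internal node, each action moves to a
child, and each child is reached by some action. Let $u$ be uniformly
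distributed on $[L]\times[A]$, independently of $\sigma$, and put
$\omega=(\sigma,u)$. Call a leaf-action pair in the tree of $\psi$
\emph{special} if it equals $u$ and $\psi(\sigma)=1$. From any leaf-action
pair, the process stays at the leaf with probability $\gamma$. Otherwise it
moves to $s_+$ or $s_-$. The sign has distribution $\mathrm{Rad}(\beta)$ if the
pair is special and $\mathrm{Rad}(0)$ if it is not.

Let $M_\omega$ be the disjoint union of this MDP and $G_\sigma$, with the
features~\eqref{eq:attach} on the amplifier. Let $M_0$ be the union of $G_0$
and the version of this MDP with no special pairs.

\emph{Realizability.}
We have $v^*(s_\pm)=\pm H$. A leaf without a special action has optimal value
zero. At a leaf with a special action, that action is optimal, and the value
$v$ solves $v=\gamma^2v+\gamma\beta$. Thus $v=\gamma\beta H/(1+\gamma)$, and
\[
  v^*(s_\psi)=\gamma^kv\,\psi(\sigma)=\Delta\psi(\sigma).
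\]
Let $\theta$ be the vector of optimal values of the core states. It represents
$v^*$ exactly on those states, and it satisfies~\eqref{eq:theta}. Hence
$\epx=0$.

\emph{Information.}
A given leaf-action pair is special with probability $1/(pLA)$. When it is,
\eqref{eq:kl} bounds its relative entropy by
$(1-\gamma)\cdot2\beta^2\le32\Delta^2/H^3$. At the amplifier states,
Lemma~\ref{lem:amp}(b) bounds the average relative entropy by
$\Delta^2p^{-k}\le\Delta^2/(mAH^3)$. At all other pairs it is zero. So
Lemma~\ref{lem:info} applies with
\[
  \kappa=\frac{32000\,k^2\Delta^2}{mAH^3}.
\]
Since $\Delta H/(1536k)>\eps$, a planner with value loss at most $\eps$ must
use more than
\[
  \frac1{8\kappa}=\frac1{256000\cdot2000^2}\cdot\frac{mAH^5}{k^4\eps^2}
\]
queries.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inflb} --- The Inflation Lower Bound}

\begin{proof}
Set $p=A$ and $\Delta=\gamma^k\eta/(1-\gamma^{k+1})$. We have
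$(k+1)\gamma^k/H\le1-\gamma^{k+1}\le(k+1)/H$ and $\gamma^k\ge1/2$. Therefore
\begin{equation}\label{eq:Delta}
  24\eta\le\frac{\eta H}{4k}\le\Delta\le\frac{\eta H}{k+1}\le1 .
\end{equation}

\emph{Construction.}
For each $\psi\in\Psi$, take a complete $A$-ary tree of depth $k$ with root
$s_\psi$. The core states are these roots and $s_\bot$, so
$d=m=|\Psi|+1\le154Ak^2$. Every node of a tree has the same features as its
root. At an internal node, the action selects a child and the reward is zero.
At a leaf, every action returns to the root of the same tree.

Let $u$ be uniformly distributed on $[A^k]$, independently of $\sigma$, and put
$\omega=(\sigma,u)$. The reward at a leaf of the tree of $\psi$ has
distribution $\mathrm{Rad}(\eta)$ if the leaf is $u$ and $\psi(\sigma)=1$.
Otherwise it has distribution $\mathrm{Rad}(0)$. Let $M_\omega$ be the disjoint
union of this MDP and $G_\sigma$, with the features~\eqref{eq:attach} on the
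amplifier. In $M_0$, all leaf rewards have distribution $\mathrm{Rad}(0)$ and
the amplifier is $G_0$.

\emph{Approximation error.}
If $\psi(\sigma)=0$, then $v^*$ vanishes on the tree of $\psi$. If
$\psi(\sigma)=1$, it is optimal to visit $u$ in every pass through the tree,
so $v^*(s_\psi)=\Delta$. A node $s$ at depth $j$ then has
\[
  v^*(s)=\gamma^{k-j}\big(\eta\,\mathbf1\{s\text{ is on the path to }u\}
  +\gamma\Delta\big).
\]
This lies between $\gamma^{k+1}\Delta=\Delta-\gamma^k\eta$ and $\Delta+\eta$.
The parameter defined by~\eqref{eq:theta} therefore has error at most $\eta$
on the trees and no error elsewhere. Hence $\epx\le\eta$.

\emph{Information.}
By~\eqref{eq:kl} and~\eqref{eq:Delta}, the average relative entropy at a
leaf-action pair is at most $2\eta^2A^{-k}\le A^{-k}$. By
Lemma~\ref{lem:amp}(b), the same bound holds on the amplifier.
Lemma~\ref{lem:info} with $\kappa=A^{-k}$ now gives a value loss of at least
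$\Delta H/(1536k)\ge\eta H^2/(6144k^2)$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:tradeoff} and~\ref{cor:nocore}}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
The upper bounds follow from Theorem~\ref{thm:look}. For~(i), take
$k=\lceil6/\sqrt{c_0}\,\rceil$. For~(ii), take $k=\lceil6H^a\rceil$ and
$\eps=1$. In both cases $k\le H$ for large $H$.

For the lower bounds, apply Theorem~\ref{thm:inflb} with $A=\lceil H\rceil$ and
$\eta=k/H$, and give the planner $\eps=1$. If $H\ge96k$ and a planner with
inflation $c(H)$ uses at most $H^k/8$ queries on the resulting family, then
\begin{equation}\label{eq:trade}
  c(H)\,\frac kH+1\ge\frac H{6144k}.
\end{equation}

For~(i), suppose that the planner uses at most $(2dmAH/\eps)^b$ queries for
some fixed integer $b$, and take $k=4b+1$. On this family the budget is
$O(H^{4b})$, which is below $H^k/8$ for large $H$. Then~\eqref{eq:trade} gives
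$\liminf_{H\to\infty}c(H)/H^2\ge1/(6144k^2)$.

For~(ii), take $k=\lfloor H^a/100\rfloor$. For large $H$ we have $k\ge1$ and
$d,m,A\le H^4$. With $c(H)=H^{2-2a}$, the left side of~\eqref{eq:trade} is at
most $H^{1-a}/100+1$, while the right side is at least $H^{1-a}/62$. So
\eqref{eq:trade} fails for large $H$, and more than
$H^k/8=H^{\Omega(H^a)}$ queries are necessary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nocore}]
Use the amplifier alone, with $\Delta=1$. Let $\varphi(x)$ consist of the
weights $\lambda_x(\psi)$, one further coordinate
$1-\sum_\psi\lambda_x(\psi)$, and zeros up to dimension $d$. Then Assumption~1
holds, and $\epx=0$ by Lemma~\ref{lem:amp}(a). By Lemma~\ref{lem:amp}(b),
Lemma~\ref{lem:info} applies with $\omega=\sigma$, $M_0=G_0$ and
$\kappa=p^{-k}$, which gives the claim.
\end{proof}

\end{document}
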